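# Order-averaged stochastic approximation with dimension-free step-size and convergence rate $O(1/n)$

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the least-mean-square (LMS) algorithm, that is, stochastic gradient descent with constant step-size for least-squares regression. Its output depends on the order of the $n$ independent observations, although this order carries no information. We ask what remains of the algorithm once it is averaged over all $n!$ orders. A single run is unstable in mean square when the step-size exceeds $2/\operatorname{tr}H$, where $H$ is the covariance matrix of the inputs. We show that the average over orders is exactly as stable as the least stable *scalar* recursion obtained by projecting the inputs on a line. This holds for every moment of order $p\geqslant 2$. For Gaussian inputs, the mean-square threshold is $2/(3\lambda_{\max}(H))$ in every dimension. Below the threshold, we prove a non-asymptotic $O(1/n)$ bound without strong convexity, in which the squared radius of the data is replaced by a one-dimensional quantity. The thresholds come from an exact growth rate for symmetrized products of random matrices. Its proof also shows that, in fixed dimension, the non-commutative arithmetic-geometric mean inequality holds up to a factor polynomial in $n$.

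## 1 Introduction

Stochastic gradient methods replace each gradient of an objective by an estimate built from one observation. For least-squares regression with a constant step-size $\gamma$, this gives the LMS algorithm. Its expected iterates are exactly those of gradient descent on the generalization error $f$, and they converge whenever $\gamma<2/L$, where $L$ is the largest eigenvalue of the covariance matrix $H$ of the inputs.

The iterates themselves need much smaller steps. Bach and Moulines [1] proved that, for $\gamma$ of order $1/R^2$, their time average has excess risk of order
$$\frac{\sigma^2d+R^2\|\theta_0-\theta_*\|^2}{n},$$
without strong convexity. Here $d$ is the dimension, $\sigma^2$ the noise level, and $R^2\geqslant\operatorname{tr}H$ the squared radius of the data. For isotropic inputs, $R^2$ is at least $d$ times larger than $L$.

This gap is not an artifact of the analysis. The range of step-sizes in [1] can be doubled [2], but the recursion is unstable in mean square beyond $2/\operatorname{tr}H$ [3, 4]. The usual remedies work around the restriction. Mini-batches allow steps of order $1/L$ but take proportionally fewer of them [5], implicit updates shrink each step by a factor $1+\gamma\|x\|^2$ [6], and accelerated variants keep step-sizes of order at most $1/R^2$ [7].

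The randomness of LMS has two sources: which observations were drawn, and in which *order* they are used. The second is statistically irrelevant, and by the Rao–Blackwell theorem, averaging it out can only reduce the risk. Averaging online learners over a few permutations is an old heuristic (see, e.g., [8]), but the following question does not seem to have been asked. *How much of the instability of LMS is due to the data, and how much to their order?*

We give an exact answer. After averaging over orders, $R^2$ is replaced by
$$\Lambda=\max_{\|v\|=1}\frac{\mathbb E\langle v,x\rangle^4}{\mathbb E\langle v,x\rangle^2},\tag{1}$$
which involves only one-dimensional marginals of the input $x$ and equals $3L$ for Gaussian inputs. More precisely, we prove in Section 2 that (a) the rate $O(1/n)$ holds without strong convexity for every $\gamma<2/\Lambda$, and (b) the threshold $2/\Lambda$ is exact, as are its analogues for higher moments. Section 3 gives the underlying result on matrix products, and Section 4 an example where every single run diverges while the average converges. These results locate the source of the instability. They do not provide a fast algorithm.

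## 2 Order-averaged least-mean-square algorithm

In this section, we use the framework of [1], which does not require the linear model to be well-specified.

### 2.1 Convergence in expectation

Our assumptions are the following.

- **(A1)** The observations $(x_i,z_i)\in\mathbb R^d\times\mathbb R^d$, $i=1,\dots,n$, are independent copies of a pair $(x,z)$ with $\mathbb E\|x\|^4$ and $\mathbb E\|z\|^2$ finite.

- **(A2)** The matrix $H=\mathbb E[xx^\top]$ is invertible, with largest eigenvalue $L$. The objective is $f(\theta)=\frac12\langle\theta,H\theta\rangle-\langle\theta,\mathbb Ez\rangle$, its minimizer is $\theta_*$, and the residuals are $\xi_i=z_i-x_ix_i^\top\theta_*$.

- **(A3)** For a permutation $\tau$ of $\{1,\dots,n\}$, the LMS recursion starts from a deterministic $\theta_0$ and reads
$$\theta_k^\tau=(I-\gamma x_{\tau(k)}x_{\tau(k)}^\top)\,\theta_{k-1}^\tau+\gamma z_{\tau(k)}.$$
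The *order-averaged iterates* are $\hat\theta_k=\frac1{n!}\sum_\tau\theta_k^\tau$, for $k\leqslant n$.

- **(A4)** For some $\sigma>0$ and $\kappa\geqslant1$, we have $\mathbb E[\xi\xi^\top]\preccurlyeq\sigma^2H$, and $\mathbb E\langle v,x\rangle^4\leqslant\kappa\langle v,Hv\rangle^2$ for all $v\in\mathbb R^d$.

**Discussion of assumptions.** Regression of a response $y$ on $x$ corresponds to $z=yx$. Both conditions in (A4) appear in [1]. We drop the condition $\mathbb E[\|x\|^2xx^\top]\preccurlyeq R^2H$ by which [1] defines the radius. For any such $R$, we have
$$L\leqslant\Lambda\leqslant\min\{\kappa L,R^2\}.$$

The vector $\hat\theta_n$ is the mean output of one epoch of sampling without replacement, given the training set. It is an unbiased estimator of the $n$-th iterate of gradient descent on $f$.

Our bound involves the degrees of freedom after $k$ steps,
$$d_k=\operatorname{tr}\big[H\big(H+\tfrac1{\gamma k}I\big)^{-1}\big]\leqslant\min\{d,\gamma k\operatorname{tr}H\}.$$

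**Theorem 1.** *Assume (A1-4). For every $\varepsilon\in(0,1]$, there is a constant $C_\varepsilon$, depending only on $\varepsilon$, with the following property. If $\gamma\Lambda\leqslant2-\varepsilon$, $1\leqslant k\leqslant n$ and*
$$n\geqslant C_\varepsilon\,\kappa\,(d_k+\log 2n),\tag{2}$$
*then*
$$\mathbb E\big[f(\hat\theta_k)-f(\theta_*)\big]\leqslant\frac{4\sigma^2d_k}{n}+\frac{\|\theta_0-\theta_*\|^2}{\varepsilon\gamma k}.\tag{3}$$
*For $\gamma=1/\Lambda$ and $k=n$, the right-hand side is at most $\big(4\sigma^2d+\Lambda\|\theta_0-\theta_*\|^2\big)/n$.*

**Proof technique.** As in [1], which follows [9], we expand the iterates in powers of the multiplicative noise. For a single run, successive terms are controlled by powers of $\gamma R^2$, which is useless here. We instead express the variance of each order-averaged term exactly, through *deterministic* gradient descent on a quadratic with a complex Gaussian perturbation. Low degrees are then handled by a contour integral, and high degrees by the numerical radius. The constant $C_\varepsilon$ is polynomial in $1/\varepsilon$ and has not been optimized.

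**Optimality of conditions.** The range $\gamma<2/\Lambda$ cannot be extended past $2/\Lambda$ for any input distribution (Theorem 2). A sample size of order $\kappa d_n$ is needed in the worst case (Section 4).

**Initial conditions.** For standard Gaussian inputs, $R^2=d+2$ and $\Lambda=3$, so the bound on the initial condition improves on that of [1] by a factor of order $d$. If instead $x$ is a uniformly chosen coordinate vector, then the matrices $x_ix_i^\top$ commute and $\Lambda=R^2$.

**Averaging over time.** Theorem 1 concerns the last iterate. The persistent oscillations of constant-step-size LMS are thus due to the order, up to a term $O(1/n)$. The theorem also covers the time average $\frac1{n+1}\sum_{k=0}^n\hat\theta_k$. If (2) holds for $k=n$, then Minkowski's inequality and $d_k\leqslant d_n$ bound its expected excess risk by $\frac4n\big[\sigma\sqrt{d_n}+\|\theta_0-\theta_*\|/\sqrt{\varepsilon\gamma}\big]^2$.

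**Computational cost.** Dynamic programming over subsets of the sample gives $\hat\theta_n$ in $O(2^nnd)$ operations. For prediction alone, ridge regression has comparable guarantees [10] and is far cheaper. The role of $\hat\theta_n$ is that of a benchmark: it is the best unbiased simulation of gradient descent from $n$ observations, as we now make precise.

### 2.2 Exact thresholds in higher orders

We write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$, with the operator norm for matrices. Running LMS on the scalar inputs $\langle v,x_i\rangle$ multiplies the error by $1-\gamma\langle v,x_i\rangle^2$ at each step. The worst such factor is
$$\rho_p(\gamma)=\max_{\|v\|=1}\big\|1-\gamma\langle v,x\rangle^2\big\|_p .$$
In the next theorem, the distribution is fixed and $n$ tends to infinity.

**Theorem 2.** *Assume (A1-3), and let $p\geqslant2$ be a real number such that $\mathbb E\|x\|^{2p}$ and $\mathbb E\|z\|^p$ are finite.*

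*(a) If $\rho_p(\gamma)<1$, then $\|\hat\theta_n-\theta_*\|_p=O(n^{-1/2})$, and*
$$n\,\mathbb E\big[f(\hat\theta_n)-f(\theta_*)\big]\to\tfrac12\,\mathbb E\langle\xi,H^{-1}\xi\rangle .$$

*(b) If $\rho_p(\gamma)>1$, then $\|\hat\theta_n-\theta_*\|_p^{1/n}\to\rho_p(\gamma)$ for every $\theta_0$ outside an affine hyperplane.*

*(c) Let $T$ be an estimator based on $n$ observations whose expectation, under every finitely supported distribution, is the $n$-th iterate of gradient descent on the corresponding objective, with step-size $\gamma$ and starting point $\theta_0$. Then $\|T-\theta_*\|_p\geqslant\|\hat\theta_n-\theta_*\|_p$.*

Expanding the square shows that $\rho_2(\gamma)-1$ has the sign of $\gamma-2/\Lambda$. For Gaussian inputs, $\langle v,x\rangle^2$ is distributed as $\langle v,Hv\rangle G^2$ with $G$ standard normal. The function $c\mapsto\mathbb E|1-cG^2|^p$ is strictly convex and unbounded, and it starts from $1$ with negative slope. This gives the following corollary.

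**Corollary 1.** *The mean-square stability threshold of order-averaged LMS is $2/\Lambda$. For centered Gaussian inputs, the threshold for the $p$-th moment is $c_p/L$, where $c_p$ is the positive root of $\mathbb E|1-cG^2|^p=1$. In particular, $c_2=2/3$.*

The limit in (a) is the one given by the first-order expansion of ordinary least squares, and it does not depend on $\gamma$. Part (c) is a consequence of Halmos's uniqueness theorem for symmetric unbiased estimators [11]. Together with (b), it shows that no unbiased scheme has a larger threshold.

## 3 Beyond least-squares: symmetrized matrix products

The thresholds above do not rely on the rank-one structure of the updates. For real symmetric $d\times d$ matrices $A_1,\dots,A_n$, let
$$\Pi_n=\frac1{n!}\sum_\tau A_{\tau(n)}\cdots A_{\tau(1)}.$$
The growth rates of moments of an ordinary random product have no simple expression in general. For the symmetrized product, they reduce to scalar problems.

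**Theorem 3.** *(a) Let $A_1,\dots,A_n$ be independent copies of a random real symmetric matrix $A$, and let $p\geqslant1$ be a real number with $\|A\|_p<\infty$. With $\rho_p=\max_{\|v\|=1}\|\langle v,Av\rangle\|_p$, we have*
$$\rho_p^{\,n}\leqslant\|\Pi_n\|_p\leqslant3d\,(n+d)^d\,\rho_p^{\,n}.\tag{4}$$

*(b) For arbitrary deterministic real symmetric matrices,*
$$\|\Pi_n\|\leqslant3d\,\big[8(n+d)\big]^d\,\Big(\max_{\|v\|=1}\frac1n\sum_{i=1}^n|\langle v,A_iv\rangle|\Big)^n.\tag{5}$$

Part (b) applies to LMS on a fixed training set, with $A_i=I-\gamma x_ix_i^\top$. The maximum in (5) is then at most the value of $\rho_2(\gamma)$ for the empirical distribution.

**Relationship with arithmetic-geometric mean inequalities.** For positive semi-definite matrices, the maximum in (5) equals $\|\frac1n\sum_iA_i\|$. Recht and Ré [12] conjectured that the inequality then holds with prefactor one, which is false [13, 14]. The general bounds of [12, 15] lose a factor at least exponential in the number of matrices. By (5), the loss is at most polynomial in fixed dimension, and is $e^{o(n)}$ whenever $d\log n=o(n)$.

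**Relationship with U-statistics.** Products of sample matrices over distinct indices are used to estimate functionals of a covariance matrix with little bias [16]. Recent work treats a number of factors of order $\log n$, and evaluates the averages through random permutations [17]. Here the number of factors is $n$, and the question is decided by the exact exponential rate.

**Relationship with the Weyl calculus.** Symmetrized products are the polynomial case of the Weyl functional calculus, whose link with the joint numerical range is due to Anderson [18] and Nelson [19]. Our proof of Theorem 3 starts from an elementary identity of the same kind as Nelson's formula for that calculus.

## 4 An isotropic example

Let $x=\sqrt\beta\,G$, where $G$ is a standard Gaussian vector and $\beta\geqslant0$ is independent of $G$, with $\mathbb E\beta=1$ and $\mathbb E\beta^2=\kappa/3$. Then $H=I$, $\Lambda=\kappa$ and $R^2=\kappa(d+2)/3$. We take $\xi=0$ and $\|\theta_0-\theta_*\|=1$.

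For Gaussian inputs and $\gamma=1/3$, a single run has mean squared error exactly $((d+5)/9)^n$, which explodes when $d\geqslant5$. By Theorem 3, the mean squared error of the average over orders is at most $(2/3)^n$ times a polynomial in $n$. The next proposition shows that this cancellation needs both enough observations and many orders.

**Proposition 1.** *In this example, let $0<\gamma\leqslant1$. Then*
$$\mathbb E\|\hat\theta_n-\theta_*\|^2\geqslant\frac1{n+1}\Big(1-\gamma+\gamma\sqrt{(R^2-1)/n}\Big)^{2n},$$
*and, for any permutations $\tau_1,\dots,\tau_N$ chosen independently of the data,*
$$\mathbb E\Big\|\frac1N\sum_{j=1}^N\theta_n^{\tau_j}-\theta_*\Big\|^2\geqslant\frac1N\big(1-2\gamma+\gamma^2R^2\big)^n.$$

For fixed $\gamma$, the first bound grows exponentially in $n$ when $\kappa d\geqslant6n$. Hence the term $\kappa d_k$ in (2) cannot be removed. For Gaussian inputs, $\gamma=1/3$ and $d$ a small multiple of $n$, Theorem 1 applies, while the second bound shows that the number of orders needed is within an exponential factor of $n!$.

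## 5 Conclusion

We have separated the instability of LMS into a part due to the data and a part due to their order. The first is one-dimensional: it is determined by the marginals $\langle v,x\rangle$, for every moment of order at least two. Once the second is removed, the rate $O(1/n)$ holds without strong convexity for all step-sizes below $2/\Lambda$. Several questions remain open: (a) the behavior exactly at the threshold, (b) the exact stability region when $d$ is proportional to $n$, (c) dimension-free bounds for higher moments, (d) the almost sure growth rate of $\Pi_n$, and (e) whether $\hat\theta_n$ can be accurately approximated in polynomial time under the conditions of Theorem 1.

---

The appendices contain the proofs of the three theorems and of Proposition 1. Appendix B uses Theorem 3, whose proof in Appendix C is self-contained.

**Notations.** We write $\eta_0=\theta_0-\theta_*$ and $W_i=x_ix_i^\top-H$, and $v^*$ for the conjugate transpose of $v$. A standard complex Gaussian variable $g$ has independent centered Gaussian real and imaginary parts of variance $1/2$, so that $\mathbb E[g^a\bar g^b]=a!\,1_{a=b}$. The *polarization* of a homogeneous polynomial of degree $m$ is the unique symmetric $m$-linear map that agrees with it on the diagonal. We often use
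$$\frac{n!}{(n-m)!}\geqslant(n!)^{m/n}\geqslant\Big(\frac ne\Big)^m,\qquad0\leqslant m\leqslant n.\tag{6}$$

## A Proof of Theorem 1

Replacing $(x,z)$ by $(\sqrt\gamma x,\gamma z)$ leaves the iterates, $\kappa$ and $d_k$ unchanged once the step-size is set to one. It multiplies $f$, $H$, $\sigma^2$ and $\Lambda$ by $\gamma$. We may thus assume that $\gamma=1$, so that $L\leqslant\Lambda\leqslant2-\varepsilon$. Set
$$S=(H+I/k)^{-1/2},\quad D=SHS,\quad\delta=\operatorname{tr}D=d_k,\quad\nu=\|D\|,\quad s=\sigma+\sqrt{\kappa/k}\,\|\eta_0\|.$$
Note that $L/3\leqslant\nu\leqslant\min\{1,\delta\}$.

**Consequences of assumptions.** For $v=v_1+iv_2\in\mathbb C^d$, we have $|v^*x|^2=\langle v_1,x\rangle^2+\langle v_2,x\rangle^2$. The Minkowski and Cauchy–Schwarz inequalities then extend (A4) and (1) to complex vectors:
$$\mathbb E|v^*x|^4\leqslant\kappa\,(v^*Hv)^2,\qquad\mathbb E|v^*x|^4\leqslant\Lambda\|v\|^2\,v^*Hv.\tag{7}$$
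Bounding a variance by a second moment, we deduce that for all $v,w\in\mathbb C^d$,
$$\mathbb E|v^*SWSw|^2\leqslant\kappa\|D^{1/2}v\|^2\|D^{1/2}w\|^2,\qquad\mathbb E|v^*S\xi|^2\leqslant\sigma^2\|D^{1/2}v\|^2.\tag{8}$$

### A.1 Two main lemmas

The pairs $\omega_i=(W_i,\xi_i)$ are centered. Write their covariance as a finite sum $\sum_j\omega^{(j)}\otimes\omega^{(j)}$, where each $\omega^{(j)}$ consists of a real symmetric matrix and a real vector. For a complex vector $g=(g_j)$, let
$$\Omega(g)=\big(Z(g),\zeta(g)\big)=\sum_jg_j\,\omega^{(j)}.$$
By Cauchy–Schwarz, every complex linear form $\ell$ satisfies
$$|\ell(\Omega(g))|\leqslant\|g\|\,\big(\mathbb E|\ell(\omega_1)|^2\big)^{1/2}.\tag{9}$$
From now on, $g$ has independent standard complex Gaussian coordinates, and we omit it from the notation when possible.

The first lemma combines Hoeffding's decomposition [20] with the Gaussian inner product on holomorphic polynomials [21].

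**Lemma 1.** *Let $F(\omega_1,\dots,\omega_n)\in\mathbb R^d$ be affine in each argument, and let $\hat F$ be its average over all permutations of the arguments. Write $F(\omega,\dots,\omega)=\sum_{m=0}^nF_m(\omega)$, with $F_m$ homogeneous of degree $m$. Then*
$$\mathbb E\|\hat F(\omega_1,\dots,\omega_n)\|^2=\sum_{m=0}^n\frac{(n-m)!}{n!}\,\mathbb E\|F_m(\Omega)\|^2 .$$

**Proof.** We may treat one coordinate at a time. Let $\check F_m$ be the polarization of $F_m$. The function $\hat F$ is symmetric, affine in each argument, and has the same diagonal as $F$. Hence
$$\hat F=\sum_{m=0}^n\binom nm^{-1}\sum_{i_1<\dots<i_m}\check F_m(\omega_{i_1},\dots,\omega_{i_m}).$$
The terms are orthogonal because the $\omega_i$ are independent and centered. Each $\check F_m(\omega_{i_1},\dots,\omega_{i_m})$ has second moment
$$a_m=\sum_{j_1,\dots,j_m}\check F_m\big(\omega^{(j_1)},\dots,\omega^{(j_m)}\big)^2,$$
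so that $\mathbb E\hat F^2=\sum_m\binom nm^{-1}a_m$.

On the other hand, $\mathbb E[g_{j_1}\cdots g_{j_m}\bar g_{l_1}\cdots\bar g_{l_m}]$ is the number of permutations of positions that send $(j_1,\dots,j_m)$ to $(l_1,\dots,l_m)$. By symmetry of $\check F_m$, this gives $\mathbb E|F_m(\Omega)|^2=m!\,a_m$. ∎

The second lemma controls the size of $\Omega$ relative to $H+I/k$, through the seminorm
$$Y(g)=\max\big\{\kappa^{-1/2}\|SZ(g)S\|,\ \sigma^{-1}\|S\zeta(g)\|\big\}.$$

**Lemma 2.** *We may write $g=g'+g''$, where $Y(g')\leqslant10\sqrt\delta$ and where $\Delta=\|g''\|$ is a function of $g$ with $\mathbb P(\Delta>y)\leqslant e^{-y^2}$ for all $y\geqslant0$. Moreover, for every integer $m\geqslant1$,*
$$Y(g)\leqslant10\sqrt\delta+\sqrt\nu\,\Delta,\qquad\mathbb E\,Y(g)^{2m}\leqslant\big[101(\delta+\nu m)\big]^m.$$

**Proof.** We use two classical facts (see, e.g., [22]). The Sudakov–Fernique inequality states that, of two centered Gaussian processes, the one with smaller mean squared increments has the smaller expected supremum. The Gaussian isoperimetric inequality implies that a real standard Gaussian vector is at distance more than $y$ from a given set of probability at least $1/2$ with probability at most $e^{-y^2/2}$.

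We have $SZS=(X+iX')/\sqrt2$, where $X$ and $X'$ are real Gaussian matrices with the covariance of $SWS$. For real unit vectors, (8) gives
$$\mathbb E\big(v^\top Xw-v'^\top Xw'\big)^2\leqslant2\kappa\big(\|D^{1/2}(v-v')\|^2+\|D^{1/2}(w-w')\|^2\big).$$
We compare with the process $\sqrt{2\kappa}\,(\langle D^{1/2}G,v\rangle+\langle D^{1/2}G',w\rangle)$, where $G,G'$ are independent standard Gaussian vectors. This yields $\mathbb E\|X\|\leqslant2\sqrt{2\kappa\delta}$, and thus $\mathbb E\|SZS\|\leqslant4\sqrt{\kappa\delta}$. Since also $\mathbb E\|S\zeta\|^2\leqslant\sigma^2\delta$, we get $\mathbb EY\leqslant5\sqrt\delta$.

The closed convex set $\{Y\leqslant10\sqrt\delta\}$ therefore has probability at least $1/2$. Let $g'$ be the projection of $g$ on this set. The real coordinates of $g$ have variance $1/2$, so isoperimetry gives the tail bound on $\Delta$.

By (8) and (9), $Y(g'')\leqslant\sqrt\nu\,\|g''\|$, which gives the bound on $Y(g)$. Finally, $\mathbb E\Delta^{2m}\leqslant m!\leqslant m^m$, so that $\|Y\|_{2m}\leqslant10\sqrt\delta+\sqrt{\nu m}\leqslant\sqrt{101(\delta+\nu m)}$. ∎

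### A.2 Proof principle

The error satisfies $\theta_j^\tau-\theta_*=(I-H-W_{\tau(j)})(\theta_{j-1}^\tau-\theta_*)+\xi_{\tau(j)}$. At step $k$, it is affine in each $\omega_i$, with diagonal
$$P(W,\xi)=(I-H-W)^k\eta_0+\sum_{j=0}^{k-1}(I-H-W)^j\xi.$$
Let $P_m$ be the homogeneous part of $P$ of degree $m$. Lemma 1 gives
$$2\,\mathbb E\big[f(\hat\theta_k)-f(\theta_*)\big]=\sum_{m=0}^nV_m,\qquad V_m=\frac{(n-m)!}{n!}\,\mathbb E\|H^{1/2}P_m(\Omega)\|^2.\tag{10}$$
We split this sum at $m_0=25\,\varepsilon^{-1}\log2n$.

### A.3 Low degrees

Let $\Gamma$ be the positively oriented boundary of the convex quadrilateral with vertices $-1/k$, $1\pm i/2$ and $2-\varepsilon/2$. It encloses $[0,2-\varepsilon]$. With $b=15/\varepsilon$, we claim that
$$|u-h|\geqslant\frac{h+1/k}{b}\quad\text{for }u\in\Gamma,\ h\in[0,2-\varepsilon],\qquad\text{and}\qquad\frac1{2\pi}\oint_\Gamma|1-u|^k\,|du|\leqslant\frac bk.\tag{11}$$

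For the first claim, the distance from $h$ to the lines carrying the two left edges is at least $(h+1/k)/5$. Its distance to the lines carrying the two right edges is at least $\varepsilon/5$, and $h+1/k\leqslant3$.

For the second claim, parametrize a left edge by $u=-(1-y)/k+y(1\pm i/2)$, with $y\in[0,1]$. Then $|1-u|\leqslant1+1/k-y/2$, so $|1-u|^k\leqslant e^{1-ky/2}$. On a right edge, $|1-u|^k\leqslant(1-\varepsilon/2)^k\leqslant2/(\varepsilon k)$. The left and right edges have lengths at most $2.1$ and $1.2$, so the integral is at most $28/(\varepsilon k)$. This proves (11).

By (11), for $u\in\Gamma$ the resolvent factors as $K_u=(uI-H)^{-1}=SB_uS$ with $\|B_u\|\leqslant b$, and $|u|^{-1}\leqslant bk$.

For $W$ small, the spectrum of $H+W$ lies inside $\Gamma$, and Cauchy's formula gives
$$P(W,\xi)=\frac1{2\pi i}\oint_\Gamma(1-u)^k\,(uI-H-W)^{-1}\Big(\eta_0-\frac\xi u\Big)\,du.$$
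Here we have used $\sum_{j<k}(1-u)^j=(1-(1-u)^k)/u$. We have also used that $u^{-1}(uI-H-W)^{-1}$ integrates to zero, since it is holomorphic outside $\Gamma$ and is $O(|u|^{-2})$ at infinity.

Expanding the resolvent in powers of $W$, we obtain for $m\geqslant1$
$$P_m(W,\xi)=\frac1{2\pi i}\oint_\Gamma(1-u)^k\Big[(K_uW)^mK_u\eta_0-\frac1u(K_uW)^{m-1}K_u\xi\Big]du.$$
Both sides are polynomials, so this holds for all complex $(W,\xi)$. Using $\|H^{1/2}S\|\leqslant1$ and $\|S\eta_0\|\leqslant\sqrt k\|\eta_0\|$, we get
$$\|H^{1/2}P_m(\Omega)\|\leqslant\frac bk\Big[b^{m+1}(\sqrt\kappa Y)^m\sqrt k\|\eta_0\|+kb^{m+1}(\sqrt\kappa Y)^{m-1}\sigma Y\Big]=b^{m+2}\kappa^{(m-1)/2}\,s\,Y^m.\tag{12}$$

We now apply (6) and Lemma 2. We bound one factor $\delta+\nu m$ by $(m+1)\delta$, and the others by $\delta+m_0$. Since $101e\leqslant275$, this gives, for $1\leqslant m\leqslant m_0$,
$$V_m\leqslant275\,b^6\,(m+1)\,q^{m-1}\,\frac{s^2\delta}n,\qquad\text{where}\quad q=\frac{275\,b^2\kappa(\delta+m_0)}n.\tag{13}$$

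### A.4 High degrees

We show that the sum in (10) remains polynomial in $n$ when the noise is inflated by the factor $t=\sqrt{1+\varepsilon/4}$. This forces the high-degree terms to be small. Note that $t^2\Lambda\leqslant2-\varepsilon/2$.

Let $g_0$ be a standard complex Gaussian variable independent of $g$. Define $M=g_0(I-H)-tZ$ and
$$Q=\sum_{m=0}^ng_0^{\,n-m}t^mP_m(\Omega)=g_0^{\,n-k}M^k\eta_0+t\sum_{j=0}^{k-1}g_0^{\,n-1-j}M^j\zeta.$$
Distinct powers of $g_0$ are orthogonal, and $\mathbb E|g_0|^{2(n-m)}=(n-m)!$. Hence
$$\sum_{m=0}^nt^{2m}V_m=\frac1{n!}\,\mathbb E\|H^{1/2}Q\|^2.\tag{14}$$

**Bound on the numerical radius.** With $\Delta$ from Lemma 2, let
$$r=\max\big\{(|g_0|^2+\Delta^2)^{1/2},\ (n/e)^{1/2}\big\}.$$
If $C_\varepsilon$ is large enough, then (2) implies $12\sqrt{\kappa\delta}\leqslant\varepsilon r/4$.

Let $v\in\mathbb C^d$ be a unit vector, and let $a=v^*Hv\in(0,2)$. By (7), $\mathbb E|v^*Wv|^2\leqslant\Lambda a-a^2$. Using (9) for $g''$ and the bound on $Y(g')$, we get
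$$|v^*Z(g'')v|\leqslant\Delta\sqrt{\Lambda a-a^2},\qquad t\,|v^*Z(g')v|\leqslant12\sqrt{\kappa\delta}\,(a+1/k).$$
The condition on the step-size enters through the inequality
$$(1-a)^2+t^2(\Lambda a-a^2)\leqslant1-(2-t^2\Lambda)a\leqslant1-\frac{\varepsilon a}2\leqslant\Big(1-\frac{\varepsilon a}4\Big)^2.$$
By Cauchy–Schwarz, it follows that
$$|v^*Mv|\leqslant|g_0|\,|1-a|+t\Delta\sqrt{\Lambda a-a^2}+\frac{\varepsilon r}4\Big(a+\frac1k\Big)\leqslant r\Big(1-\frac{\varepsilon a}4\Big)+\frac{\varepsilon r}4\Big(a+\frac1k\Big)\leqslant r\Big(1+\frac1{4k}\Big).$$

Berger's power inequality (see [23]) implies that $\|M^j\|\leqslant2\,(\max_{\|v\|=1}|v^*Mv|)^j$ for every complex matrix $M$. Therefore $\|M^j\|\leqslant2e^{1/4}r^j\leqslant3r^j$ for all $j\leqslant k$.

**Bound on the tail of the sum.** We have $|g_0|\leqslant r$. Lemma 2 gives $Y\leqslant2r$, and thus $t\|\zeta\|\leqslant t\sqrt3\,\sigma Y\leqslant4\sigma r$. Consequently,
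$$\|Q\|\leqslant3r^n\big(\|\eta_0\|+4k\sigma\big)\leqslant12\,k\,s\,r^n.$$
The variable $|g_0|^2+\Delta^2$ is stochastically dominated by a sum of two independent standard exponential variables. Hence $\mathbb Er^{2n}\leqslant(n+1)!+(n/e)^n\leqslant3n\cdot n!$.

Since $L\leqslant3\delta$, the sum in (14) is at most $1296\,n^3s^2\delta$. Finally, $t^{2m_0}\geqslant e^{\varepsilon m_0/5}=(2n)^5$, so that
$$\sum_{m>m_0}V_m\leqslant\frac{41\,s^2\delta}{n^2}.\tag{15}$$

### A.5 Final bound

Under (2), the quantities $q$, $1/n$ and $\kappa\delta/n$ can be made smaller than any prescribed positive function of $\varepsilon$, by taking $C_\varepsilon$ large enough. Then (13) and (15) give
$$\sum_{m\geqslant2}V_m\leqslant\frac{s^2\delta}{2n}\leqslant\frac{\sigma^2\delta}n+\frac{\kappa\delta}n\,\frac{\|\eta_0\|^2}k.$$

For $m=0$, every eigenvalue $h$ of $H$ satisfies
$$h(1-h)^{2k}\leqslant\frac hk\sum_{j\geqslant0}(1-h)^{2j}=\frac1{k(2-h)}.$$
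Hence $V_0\leqslant\|\eta_0\|^2/(\varepsilon k)$.

For $m=1$, write $P_1(\Omega)=P_1(0,\zeta)+P_1(Z,0)$, where $P_1(0,\zeta)=(I-(I-H)^k)H^{-1}\zeta$. For $h\in(0,2)$,
$$\big(1-(1-h)^k\big)^2\leqslant\min\{2,kh\}^2\leqslant\frac{6kh}{1+kh},$$
so that $\mathbb E\|H^{1/2}P_1(0,\zeta)\|^2\leqslant6\sigma^2\delta$. The first term in (12) and Lemma 2 give $\mathbb E\|H^{1/2}P_1(Z,0)\|^2\leqslant202\,b^6\kappa\delta\|\eta_0\|^2/k$. Using $(y+y')^2\leqslant\frac76y^2+7y'^2$, we obtain
$$V_1\leqslant\frac{7\sigma^2\delta}n+1414\,b^6\,\frac{\kappa\delta}n\,\frac{\|\eta_0\|^2}k.$$

We may assume that $(1414\,b^6+1)\kappa\delta\leqslant n$. Adding the three contributions gives
$$\sum_{m=0}^nV_m\leqslant\frac{8\sigma^2\delta}n+\frac{2\|\eta_0\|^2}{\varepsilon k},$$
and (3) follows from (10). ∎

## B Proof of Theorem 2

Let $A_i=I-\gamma x_ix_i^\top$ and $\rho=\rho_p(\gamma)$. Unrolling the recursion and averaging over orders gives
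$$\hat\theta_n-\theta_*=\Pi_n\eta_0+\gamma\sum_{j=0}^{n-1}U_{n,j},\qquad U_{n,j}=\frac1{n!}\sum_\tau A_{\tau(j)}\cdots A_{\tau(1)}\,\xi_{\tau(j+1)}.\tag{16}$$
Let $\Pi_j$ be the symmetrized product of $A_1,\dots,A_j$, with $\Pi_0=I$. Then $U_{n,j}$ is also the average of $\Pi_j\xi_{j+1}$ over all relabelings of the sample. By independence, $\Pi_j\xi_{j+1}$ is centered and $\|\Pi_j\xi_{j+1}\|_p\leqslant\|\Pi_j\|_p\|\xi\|_p$.

### B.1 Below the threshold

Following Hoeffding [24], we write $U_{n,j}$ as an average, over relabelings, of empirical means of $N=\lfloor n/(j+1)\rfloor\geqslant n/(2j+2)$ independent copies of $\Pi_j\xi_{j+1}$. The Marcinkiewicz–Zygmund inequality states that the mean of $N$ independent copies of a centered vector $X$ has $L^p$-norm at most $C_pN^{-1/2}\|X\|_p$, for $p\geqslant2$. Thus
$$\sqrt n\,\|U_{n,j}\|_p\leqslant C_p\sqrt{2j+2}\;\|\Pi_j\|_p\|\xi\|_p.\tag{17}$$
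If $\rho<1$, then Theorem 3 shows that the right-hand side is summable in $j$, and that $\|\Pi_n\|_p$ decays exponentially. This proves the first claim of (a).

Let $\bar\xi=\frac1n\sum_i\xi_i$. For fixed $j$, apply Lemma 1 to $[A_j\cdots A_1-(I-\gamma H)^j]\,\xi_{j+1}$. Its diagonal does not depend on $n$ and has no term of degree less than two. Hence
$$\mathbb E\|U_{n,j}-(I-\gamma H)^j\bar\xi\|^2=O(n^{-2}).$$
We have $\|I-\gamma H\|\leqslant\rho<1$ and $\gamma\sum_{j\geqslant0}(I-\gamma H)^j=H^{-1}$. Dominated convergence over $j$, justified by (17), gives $\sqrt n\,\|\hat\theta_n-\theta_*-H^{-1}\bar\xi\|_2\to0$. This implies the second claim of (a).

### B.2 Above the threshold

Assume that $\rho>1$. By (16) and Theorem 3, $\limsup_n\|\hat\theta_n-\theta_*\|_p^{1/n}\leqslant\rho$.

For the lower bound, let $v$ attain the maximum defining $\rho$, and let $p'$ be the conjugate exponent of $p$. Choose a real function $\phi=\phi(x)$ such that $\|\phi\|_{p'}=1$ and $\mathbb E[\phi\,\langle v,Av\rangle]=\rho$. The symmetric matrix $B=\mathbb E[\phi A]$ satisfies $\|B\|\leqslant\rho$ by Hölder's inequality, and $\langle v,Bv\rangle=\rho$. Hence $Bv=\rho v$.

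Let $a=\mathbb E\phi\in[-1,1]$ and $c=\gamma\,\mathbb E[\phi\,\langle v,\xi\rangle]$. By (16) and independence,
$$\mathbb E\Big[\langle v,\hat\theta_n-\theta_*\rangle\prod_{i=1}^n\phi(x_i)\Big]=\rho^n\langle v,\eta_0\rangle+c\sum_{j=0}^{n-1}\rho^ja^{n-1-j}=\rho^n\Big(\langle v,\eta_0\rangle+\frac c{\rho-a}\Big)-\frac{c\,a^n}{\rho-a}.$$
By Hölder's inequality, the left-hand side is at most $\|\hat\theta_n-\theta_*\|_p$ in absolute value. The coefficient of $\rho^n$ vanishes only for $\theta_0$ in an affine hyperplane. This proves (b).

### B.3 Unbiased estimators

We recall the argument of [11]. Let $\hat T$ be the average of $T$ over orders. The symmetric function $\hat T-\hat\theta_n$ has mean zero under every finitely supported distribution.

Fix a finite support. This mean is a homogeneous polynomial in the probabilities of the atoms, and its coefficients are positive multiples of the values of $\hat T-\hat\theta_n$. It vanishes on the simplex, hence identically. Thus $\hat T=\hat\theta_n$ everywhere, and (c) follows from Minkowski's inequality and exchangeability. ∎

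## C Proof of Theorem 3

### C.1 Reduction to scalar products

Let $\chi_j(A)$ be the sum of the $j\times j$ principal minors of $A$, so that $\det(I-tA)=\sum_{j=0}^d(-t)^j\chi_j(A)$. Let $\mathbb E_v$ denote the expectation over a uniform unit vector $v\in\mathbb C^d$.

**Lemma 3.** *For every real symmetric matrix $A$,*
$$A^n=\sum_{j=0}^{\min\{d,n\}}(-1)^j\,d\binom{n-j+d}d\,\chi_j(A)\;\mathbb E_v\big[(v^*Av)^{n-j}\,vv^*\big].\tag{18}$$

**Proof.** Let $g$ be a standard complex Gaussian vector in $\mathbb C^d$. For small real $t$, Gaussian integration gives
$$(I-tA)^{-1}=\det(I-tA)\;\mathbb E\big[e^{t\,g^*Ag}\,gg^*\big].$$
The direction $v=g/\|g\|$ is uniform and independent of $\|g\|$, and $\mathbb E\|g\|^{2m+2}/m!=d\binom{m+d}d$. It remains to identify the coefficients of $t^n$. ∎

The polarization of $A\mapsto A^n$ is $\Pi_n$. The polynomial $\chi_j(A)$ is a signed sum of $d!/(d-j)!$ products of $j$ entries of $A$. Polarizing (18) therefore expresses $\Pi_n$ as a linear combination of matrices $\mathbb E_v[T_v\,vv^*]$, with scalars of the form
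$$T_v=\frac1{n!}\sum_\tau\ \prod_{l=1}^j\ell_l(A_{\tau(l)})\prod_{l=j+1}^n\ell_0(A_{\tau(l)}).\tag{19}$$
Here $\ell_0(A)=v^*Av$, the forms $\ell_1,\dots,\ell_j$ are matrix entries, and $j\leqslant\min\{d,n\}$. The absolute values of the coefficients of this combination sum to at most
$$d\binom{n+d}d\sum_{j=0}^d\frac{d!}{(d-j)!}\leqslant e\,d\,(n+d)^d\leqslant3d\,(n+d)^d.\tag{20}$$

Each linear form in (19) can be written as
$$\ell(A)=\alpha\langle w,Aw\rangle+\alpha'\langle w',Aw'\rangle,\qquad|\alpha|+|\alpha'|\leqslant1,\tag{21}$$
with real unit vectors $w,w'$. For $\ell_0$, use the real and imaginary parts of $v$. For an off-diagonal entry $(a,b)$, use $(e_a\pm e_b)/\sqrt2$ with $\alpha=-\alpha'=1/2$, where $(e_a)$ is the canonical basis. Diagonal entries are already of this form.

### C.2 Random matrices

By (21), each factor in (19) has $L^p$-norm at most $\rho_p$. For fixed $\tau$ and $v$, the $n$ factors are independent, so $\|T_v\|_p\leqslant\rho_p^n$. Minkowski's inequality and (20) give the upper bound in (4).

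For the lower bound, let $w$ attain the maximum defining $\rho_p$. Choose a real function $\phi$ with $\|\phi(A)\|_{p'}\leqslant1$ and $\mathbb E[\phi(A)\langle w,Aw\rangle]=\rho_p$. The matrix $B=\mathbb E[\phi(A)A]$ is symmetric and has norm at least $\rho_p$. By independence,
$$\mathbb E\Big[\Pi_n\prod_{i=1}^n\phi(A_i)\Big]=B^n.$$
Hölder's inequality then gives $\|\Pi_n\|_p\geqslant\|B^n\|\geqslant\rho_p^n$.

### C.3 Deterministic matrices

If the maximum in (5) is zero, then all the matrices vanish. Otherwise, we may normalize it to one. By (21), each form in (19) then satisfies $\frac1n\sum_i|\ell(A_i)|\leqslant1$.

The number $|T_v|$ is at most $(n-j)!/n!$ times the coefficient of $t_1\cdots t_j$ in
$$\prod_{i=1}^n\Big(|\ell_0(A_i)|+\sum_{l=1}^jt_l\,|\ell_l(A_i)|\Big).$$
This polynomial has non-negative coefficients. By the scalar arithmetic-geometric mean inequality, its value at $t_1=\dots=t_j=1/n$ is at most $(1+j/n)^n\leqslant e^j$. The coefficient of interest is thus at most $(en)^j$.

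By (6), we get $|T_v|\leqslant e^{2j}\leqslant8^d$. Together with (20), this proves (5). ∎

## D Proof of Proposition 1

By rotation invariance, we may take $\eta_0=e_1$. The entries of $W=xx^\top-I$ satisfy
$$\mathbb E[W_{ab}W_{a'b'}]=\frac\kappa3\big(1_{a=a'}1_{b=b'}+1_{a=b'}1_{b=a'}\big)+\Big(\frac\kappa3-1\Big)1_{a=b}1_{a'=b'}\geqslant0,$$
and $\mathbb E[W^2]=(R^2-1)I$.

Consider the vectors $W_{i_1}\cdots W_{i_m}e_1$, for tuples of distinct indices. Each has second moment $(R^2-1)^m$. The expected inner product of two of them is zero if their index sets differ. Otherwise it is non-negative, being a sum of products of the covariances above.

Expanding the product of the matrices $(1-\gamma)I-\gamma W_i$ writes $\theta_n^\tau-\theta_*$ as a combination of these vectors, with coefficients $(-\gamma)^m(1-\gamma)^{n-m}$. All cross terms therefore have non-negative expectation, within a run as well as between runs. Each run has mean squared error $(1-2\gamma+\gamma^2R^2)^n$, and dropping the cross terms between runs gives the second inequality.

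In $\hat\theta_n-\theta_*$, each of the $m!\binom nm$ tuples of length $m$ has coefficient $(-\gamma)^m(1-\gamma)^{n-m}/m!$. Dropping all cross terms and using $1/m!\geqslant\binom nmn^{-m}$, we obtain
$$\mathbb E\|\hat\theta_n-\theta_*\|^2\geqslant\sum_{m=0}^n\Big[\binom nm(1-\gamma)^{n-m}\Big(\gamma\sqrt{(R^2-1)/n}\Big)^m\Big]^2.$$
The first inequality follows from Cauchy–Schwarz and the binomial formula. ∎
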